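\documentclass[12pt,notitlepage]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\DA}{\mathrm{DA}}

\begin{document}

\title{Stability, strategy-proofness, and unidirectional complements:\\ A classification of type-symmetric domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study many-to-one matching with contracts where workers have finitely many types and firms' choices satisfy the irrelevance of rejected contracts. A domain of choice functions is type-symmetric if it is closed under renaming firms and renaming workers within types. We classify the type-symmetric domains on which every finite market has a mechanism that is stable and strategy-proof for workers. The types must form a hierarchy of tiers along which observable substitutes and complements are unidirectional. No firm may be manipulable through contractual terms. In each tier, either all firms are size monotone or no firm has an interrupter. These conditions are also sufficient, and the only such mechanism is then a multi-stage Deferred Acceptance mechanism. With one, two, three, or four types, exactly 2, 10, 74, or 730 of these domains are maximal. Only one of them contains all unit-demand firms.
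\end{abstract}

\section{Introduction}\label{Sec_Intro}

A clearinghouse usually wants its matching to be stable, and it wants no worker to gain by misreporting her preference. The standard theory says that it can guarantee both only if firms regard workers as substitutes, in a suitable sense, and never hire fewer workers when more apply. This conclusion assumes that the other firms in the market may have arbitrary unit-demand preferences.

\cite{H21} drew attention to markets where that assumption fails. His leading example has a skilled worker $s$, an unskilled worker $u$, and two firms:
\begin{equation}\label{ex1}
f_1:\ \{s,u\}\succ\{s\}\succ\emptyset \qquad\qquad f_2:\ \{s\}\succ\{u\}\succ\emptyset .
\end{equation}
Firm $f_1$ has a complementarity, but neither firm's decision on $s$ depends on $u$. Huang called this pattern \textbf{unidirectional substitutes and complements} (USC). He showed that Deferred Acceptance (DA), run first for the skilled and then for the unskilled, finds a stable matching.

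Once arbitrary unit-demand firms are no longer assumed to be present, the known maximal domain theorems say nothing. There might be many other forms of complementarity, each served by its own mechanism. This paper asks which forms are compatible with stability and strategy-proofness together.

Two examples indicate the answer. In the first, two workers complement each other:
\begin{equation}\label{ex2}
f_1,f_2:\ \{a,b\}\succ\emptyset \qquad\qquad a:\ f_1\succ f_2 \qquad\qquad b:\ f_2\succ f_1 .
\end{equation}
A stable matching places both workers at the same firm. The worker who ranks that firm second can obtain her first choice by declaring the other firm unacceptable. Thus stable matchings exist, but no stable mechanism is strategy-proof.

The second example has no complements:
\begin{equation}\label{ex3}
f:\ \{a\}\succ\{b,c\}\succ\{b\}\succ\{c\}\succ\emptyset \qquad\quad g:\ \{b\}\succ\{c\}\succ\{a\}\succ\emptyset .
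\end{equation}
Firm $f$ is not \textbf{size monotone}, because one worker displaces two. Firm $g$ has an \textbf{interrupter}: worker $c$ can displace $a$ and then be displaced herself. DA can be manipulated when both firms are present. However, it is strategy-proof in every market whose firms all have the form of $g$, and also in every market whose firms all have the form of $f$.

Our main result shows that, apart from the manipulation of contractual terms at a single firm, these examples display the only obstacles. We work in the model with contracts and assume the irrelevance of rejected contracts. Workers have finitely many types, such as skill levels or home districts. A domain is any set of choice functions that is closed under renaming firms and renaming workers within types. We assume no order on the types and do not require the domain to contain any particular firm. Theorem \ref{thm_main} states that every finite market drawn from a domain has a stable and strategy-proof mechanism if and only if the types can be arranged in tiers so that
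\begin{description}
\item[(a)] every firm satisfies an observable version of the USC condition;
\item[(b)] no firm, standing alone, is manipulable through contractual terms; and
\item[(c)] in each tier, either all firms are size monotone or no firm has an interrupter.
\end{description}
The mechanism must then be DA run tier by tier.

Without contracts, (b) always holds and (a) is exactly the condition that Huang proposed for $N$ groups of workers. His hierarchy and his mechanism are therefore forced by incentives on every domain of this kind. Condition (c) gives a second source of strategy-proofness besides size monotonicity, even when there is only one type. The theorem also yields the complete list of maximal domains (Theorem \ref{thm_max}).

\subsection{Related literature}

The DA mechanism is due to \cite{GS62}, and its strategy-proofness to \cite{DF81} and \cite{R82}. \cite{HM05} proved strategy-proofness with contracts under substitutes and size monotonicity (their law of aggregate demand). They also showed that a failure of size monotonicity creates a manipulation when a suitable unit-demand firm is added. \cite{HK10} weakened the substitutes condition.

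The closest result is that of \cite{HKW21}, henceforth HKW. They showed that observable substitutability, observable size monotonicity, and non-manipulability via contractual terms suffice for a stable and strategy-proof mechanism. They also showed that each condition is necessary if the other firms may have arbitrary unit-demand choice functions. We take the idea of observability and condition (b) from them. Their domain is the case of our classification with a single, size monotone tier, and our sufficiency proof for size monotone tiers is essentially another proof of their theorem. The later maximal domain results of \cite{S20}, for preferences monotone in contractual terms, and \cite{DE26}, for preferences over workers' attributes, also use unit-demand firms to establish necessity. Like the latter paper, we let the population vary. HKW keep it fixed, so our theorem does not contain their necessity result.

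\cite{HK17} proved that a market has at most one stable and strategy-proof mechanism, without any substitutes condition. They did not determine when it exists or what it is in general. We use their method of induction on the length of workers' lists.

\cite{H21} introduced the USC condition and the two-stage DA mechanism, and he pointed out the extension to $N$ stages. His paper concerns the existence of stable matchings, as do the conditions of \cite{O08} and \cite{H23}. Market (\ref{ex2}) satisfies both of the latter conditions, so they do not give strategy-proofness. The word ``interrupter'' comes from \cite{K10}, and our condition resembles the acyclicity of \cite{E02}. Those papers study the efficiency of DA in settings where it is already strategy-proof.

The new parts of this paper are the necessity of the hierarchy, the alternative in (c), strategy-proofness without size monotonicity, and the resulting list of maximal domains.

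Section \ref{Sec_M} sets up the model. Section \ref{Sec_Mech} describes the mechanism and states the classification. Section \ref{Sec_App} applies it to cross-district school choice. Section \ref{Sec_Max} lists the maximal domains, and Section \ref{Sec_Concl} concludes. The Appendix contains the proofs.

\section{Model}\label{Sec_M}

\subsection{Markets and domains}

There is a finite nonempty set $\Theta$ of \textbf{types}, with infinitely many potential workers of each type. A firm $f$ has a finite set $X_f$ of contracts. Each $x\in X_f$ names the firm $f$ and one worker $w(x)$, and several contracts may name the same worker. A set of contracts is \textbf{simple} if it names no worker twice.

The firm's choice function selects a simple set $Ch_f(Y)\subseteq Y$ from each $Y\subseteq X_f$. We assume the \textbf{irrelevance of rejected contracts} (IRC) of \cite{AS13}:
\[
Ch_f(Y)\subseteq Y'\subseteq Y\quad\text{implies}\quad Ch_f(Y')=Ch_f(Y).
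\]
IRC holds whenever the firm maximizes a strict preference over simple sets. A firm is \textbf{without terms} if $X_f$ is simple. In that case we identify its contracts with workers, as in the examples above.

A \textbf{market} consists of finitely many firms with distinct names and the workers named in their contracts. A preference of worker $w$ is a list $P_w$ of distinct contracts that name her, best first. She prefers listed contracts to being unmatched, and being unmatched to unlisted contracts. All lists are possible, including the empty one.

A \textbf{matching} is a simple set $\mu$ of contracts. Suppose every contract of $\mu$ is listed in the profile $P$. The \textbf{available set} $A(\mu,P)$ contains each matched worker's list down to and including her contract, and each unmatched worker's whole list.

\begin{definition}
A matching $\mu$ is \textbf{stable} at $P$ if its contracts are listed in $P$ and $Ch_f(A(\mu,P)\cap X_f)=\mu\cap X_f$ for every firm $f$.
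\end{definition}

For firms with strict preferences, this is the usual requirement of individual rationality and no blocking coalition. A \textbf{mechanism} for a market assigns a matching to each profile. It is stable if that matching is always stable. It is \textbf{strategy-proof} if no worker can ever obtain an outcome she strictly prefers by reporting another list.

A \textbf{copy} of a firm is obtained by renaming the firm and replacing its workers, one-to-one, by workers of the same types.

\begin{definition}
A (type-symmetric) \textbf{domain} is a set $\mathcal D$ of firms that contains all copies of its members. It is \textbf{solvable} if every market whose firms belong to $\mathcal D$ has a stable and strategy-proof mechanism.
\end{definition}

A firm need not treat workers of the same type alike. We only require that a role played by one worker at some possible firm could be played by another worker of her type at another possible firm. The mechanism may depend on the market in any way.

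\subsection{Observable unidirectional substitutes and complements}

A \textbf{hierarchy} is an ordered partition $(\Theta_1,\ldots,\Theta_N)$ of $\Theta$ into nonempty \textbf{tiers}. Tier 1 is the highest. A worker and her contracts belong to the tier of her type.

Given a hierarchy, an \textbf{offer sequence} for $f$ is a sequence $x_1,\ldots,x_m$ of distinct contracts from $X_f$ with two properties. Contracts of higher tiers come before those of lower tiers, and for each $i$, worker $w(x_i)$ has no contract in $Ch_f(\{x_1,\ldots,x_{i-1}\})$. The \textbf{last step} of the sequence is the pair $(Y,x)$ with $Y=\{x_1,\ldots,x_{m-1}\}$ and $x=x_m$. We write $Y+x$ for $Y\cup\{x\}$.

\begin{definition}\label{def_usc}
Firm $f$ satisfies \textbf{observable USC} if, at the last step $(Y,x)$ of every offer sequence,
\begin{description}
\item[(i)] $Ch_f(Y+x)\subseteq Ch_f(Y)+x$;
\item[(ii)] every contract in $Ch_f(Y)\setminus Ch_f(Y+x)$ belongs to the tier of $x$.
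\end{description}
It is \textbf{size monotone in tier $k$} if $|Ch_f(Y+x)|\geq|Ch_f(Y)|$ at every such step with $x$ in tier $k$.
\end{definition}

In words, when offers arrive from the top of the hierarchy down, a new offer never revives a rejected contract and displaces only contracts of its own tier. Offers from higher tiers may change the firm's demand for lower tiers in either direction.

\section{Mechanism}\label{Sec_Mech}

Fix a hierarchy. In the \textbf{multi-stage DA mechanism}, each firm always \textbf{holds} its choice from all the proposals it has received. Its other proposals are \textbf{rejected}. There are no proposals at the start.

\begin{description}
\item[Stage $k$, $1\leq k\leq N$] Pick any worker of tier $k$ who has no held contract and has not exhausted her list. She proposes the next contract on her list. Repeat until there is no such worker.
\end{description}

The outcome $\DA(P)$ is the set of contracts held after stage $N$. Under observable USC, it is a stable matching and does not depend on which workers are picked (Lemma \ref{lma_DA}). Rejections are then final, so by IRC a firm only needs to compare a new proposal with the contracts it holds.

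We write $\DA^f$ for the mechanism in the market whose only firm is $f$. We write $P\sqsubseteq P'$ if each list $P_w$ is an initial segment of $P'_w$.

\begin{definition}\label{def_int}
Let $f$ satisfy observable USC. It is \textbf{non-manipulable} if $\DA^f$ is strategy-proof. It has an \textbf{interrupter in tier $k$} if there are distinct workers $u,v$ of tier $k$ and profiles $P\sqsubseteq P'$, differing only in the lists of tier-$k$ workers other than $u$ and $v$, such that under $\DA^f$
\begin{description}
\item[(i)] $v$ is unmatched at $P$, but is matched when $u$'s list in $P$ is emptied;
\item[(ii)] $u$ is unmatched at $P'$.
\end{description}
\end{definition}

Thus $u$ pushes $v$ out of the firm and can be pushed out herself without any further offer from $v$. We allow $P'=P$.

\begin{theorem}\label{thm_main}
A type-symmetric domain $\mathcal D$ is solvable if and only if there is a hierarchy such that
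\begin{description}
\item[(a)] every firm in $\mathcal D$ satisfies observable USC;
\item[(b)] every firm in $\mathcal D$ is non-manipulable;
\item[(c)] for each tier $k$, either every firm in $\mathcal D$ is size monotone in tier $k$, or no firm in $\mathcal D$ has an interrupter in tier $k$.
\end{description}
For any such hierarchy, the multi-stage DA mechanism is the unique stable and strategy-proof mechanism in every market whose firms belong to $\mathcal D$.
\end{theorem}

The proof constructs the hierarchy from the domain. Draw an arc from one type to another when a worker of the first can change some firm's decision on a worker of the second. The tiers are the strongly connected components of this graph. If a complementarity lay on a cycle, copies of the firms along the cycle would form a market like (\ref{ex2}). If (c) failed, a firm at which one worker displaces two could be used to multiply rejections. A rejection caused by an interrupter would then come back to cost her both her present contract and her next one.

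The conditions are simpler for firms without terms. Following \cite{H21}, say that $w$ is a \textbf{substitute} to $w'$ for $f$ if adding $w$ to some set containing $w'$ makes $f$ drop $w'$. Say that $w$ is a \textbf{complement} to $w'$ if adding $w$ to some such set makes $f$ start choosing $w'$.

\begin{corollary}\label{cor_plain}
A domain of firms without terms is solvable if and only if there is a hierarchy with the following properties. For no firm is a worker a complement to a worker of her own tier, or a substitute or a complement to a worker of a higher tier. Moreover, each tier $k$ satisfies at least one of these conditions:
\begin{description}
\item[(M)] For every firm, adding a tier-$k$ worker to a set never reduces the number of tier-$k$ workers chosen.
\item[(I)] There are no firm $f$, distinct tier-$k$ workers $u,v$, and sets $\{u,v\}\subseteq X\subseteq X'$ with $X'\setminus X$ in tier $k$, such that $v\in Ch_f(X\setminus\{u\})$, $v\notin Ch_f(X)$, and $u\notin Ch_f(X')$.
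\end{description}
\end{corollary}

\begin{example}
Suppose there is one type. Each firm divides its candidates into key workers, who each cover a set of tasks, and stand-ins, who each perform one task. It hires every available key worker. It hires an available stand-in unless an available key worker covers her task. The same person may be a key worker at one firm and a stand-in at another.

One key worker can displace any number of stand-ins, so (M) fails. There are no complements, and (I) holds because only key workers displace anyone and they are never rejected. Hence DA is stable and strategy-proof in all such markets. Firm $f$ in (\ref{ex3}) has this form.

Now put $f$ together with the size monotone firm $g$ of (\ref{ex3}), and let
\[
a:\ g\succ f\qquad\qquad b:\ f\succ g\qquad\qquad c:\ g\succ f .
\]
Worker $c$ displaces $a$ at $g$. Then $a$ displaces $b$ at $f$, and $b$ displaces $c$ at $g$. Finally $f$ rejects $c$, who is left unmatched. Had $c$ listed only $f$, she would have been hired there. This manipulation, of the kind found by \cite{HM05}, shows why the two conditions cannot be mixed within a tier. Different tiers may use different conditions.
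\end{example}

\section{Application}\label{Sec_App}

\cite{H21} studied the following rule for admitting students from outside a school's district. A \textbf{ceiling school} has a capacity, a ceiling $\alpha\in[0,1]$, and a priority order. It first admits residents of its district, in order of priority, up to capacity. It then admits non-residents in order of priority, as long as seats remain and their share of the admitted students does not exceed $\alpha$. This rule satisfies IRC. Let there be two districts, and let a student's type be her district.

\begin{corollary}\label{cor_school}
The domain of all ceiling schools of one district is solvable, and the two-stage DA mechanism is the unique stable and strategy-proof mechanism in each of its markets. A larger domain is not solvable if it also contains either
\begin{description}
\item[(i)] a school without terms for which a non-resident of that district is a substitute to a resident; or
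\item[(ii)] all ceiling schools of the other district.
\end{description}
\end{corollary}

The absolute priority of residents is thus essential for the guarantee. Moreover, two districts that admit each other's students under these rules cannot always be served by a joint clearinghouse that is stable and strategy-proof.

\section{Maximal domains}\label{Sec_Max}

A solvable domain is \textbf{maximal} if no other solvable domain contains it. A \textbf{labeled hierarchy} $\pi$ is a hierarchy in which each tier carries the label M or I. Let $\mathcal D(\pi)$ consist of all firms that satisfy observable USC, are non-manipulable, are size monotone in each tier labeled M, and have no interrupter in any tier labeled I.

\begin{theorem}\label{thm_max}
The map $\pi\mapsto\mathcal D(\pi)$ is a bijection from labeled hierarchies to maximal solvable type-symmetric domains, and every solvable type-symmetric domain lies in one of them. With $t$ types, their number is
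\[
\sum_{N=1}^{t}2^N\,N!\,S(t,N),
\]
where $S(t,N)$ is the number of partitions of $t$ objects into $N$ nonempty sets.
\end{theorem}

For $t=1,2,3,4$ the number is $2,10,74,730$. With skilled and unskilled workers, two maximal domains put both types in one tier, four put the skilled first, and four put the unskilled first. The domain with a single tier labeled M is that of HKW, which contains all unit-demand firms. The proof shows that every other maximal domain omits some unit-demand firm.

\section{Concluding remarks}\label{Sec_Concl}

Our results classify domains, and they do not classify individual markets. A market with the single firm $\{a,b\}\succ\emptyset$ has a stable and strategy-proof mechanism, although no solvable domain contains this firm. The necessity proof needs copies of firms and enough workers of each type. The sufficiency proof uses neither, so it applies to any single market whose firms satisfy (a)--(c).

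We have assumed that each worker signs at most one contract and may report any list, and we have considered only manipulations by individual workers. With restricted reports, or with incentives required only for some types, the classification could be different.

\section{Appendix}

\subsection{Properties of the mechanism}

Let $|P|$ be the total length of the lists in $P$. If $P_w$ is nonempty, let $P-w$ be the profile with $w$'s last contract deleted. A \textbf{run} is a sequence of proposals produced by the multi-stage procedure. A firm satisfies \textbf{$n$-USC} if conditions (i) and (ii) of Definition \ref{def_usc} hold for all offer sequences of length at most $n$.

Every stable and strategy-proof mechanism $\varphi$ has the following property.
\begin{description}
\item[(T)] If $\varphi(P-w)$ matches $w$, then $\varphi(P)$ gives her the same contract. Otherwise, $\varphi(P)$ gives her the last contract of $P_w$ or nothing.
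\end{description}
Indeed, if (T) failed, then $w$ would gain by reporting one of the two lists when the other is true.

\begin{lemma}\label{lma_DA}
Suppose all firms of a market satisfy $n$-USC. The following statements hold for profiles of total length at most $n$.
\begin{description}
\item[(i)] A rejected contract is never held again, and a contract held at the end of its stage is held until the end. Of a worker's proposals, only the latest can be held.
\item[(ii)] All runs make the same set of proposals, and $\DA(P)$ is stable.
\item[(iii)] Let $P\sqsubseteq P'$ differ only in lists of tier $k$. If every worker whose list is lengthened is matched in $\DA(P)$, then $\DA(P')=\DA(P)$. A tier-$k$ worker $w$ who is unmatched in $\DA(P)$ gets no contract of $P_w$ in $\DA(P')$. A firm that is size monotone in tier $k$ has at least as many tier-$k$ workers in $\DA(P')$ as in $\DA(P)$.
\item[(iv)] Every stable and strategy-proof mechanism $\varphi$ satisfies $\varphi(P)=\DA(P)$.
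\end{description}
\end{lemma}

\begin{proof}
(i) The proposals received by a firm form an offer sequence of length at most $n$. The first two claims thus follow from $n$-USC. The third follows because a worker proposes only when all her earlier proposals are rejected.

(ii) Held contracts depend only on the set of proposals made. Fix the set made before stage $k$, and call a sequence of stage-$k$ proposals legal if it follows the rules, whether or not it completes the stage. Let $\sigma*\tau$ denote $\sigma$ followed by the terms of $\tau$ that are not in $\sigma$. We show, by induction on the sum of the lengths, that $\sigma*\tau$ is legal whenever $\sigma$ and $\tau$ are.

This is clear if $\tau$ is empty. Otherwise let $\tau$ be $\tau'$ followed by $x$. By induction, $\sigma*\tau'$ and $\tau'*\sigma$ are legal, and they have the same terms. If $x$ is in $\sigma$, we are done. If not, the proposals of $w(x)$ in $\sigma*\tau'$ are exactly the contracts she lists above $x$. These are all rejected after $\tau'$. By (i) they are rejected after $\tau'*\sigma$, and hence after $\sigma*\tau'$. So $x$ may be proposed next.

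If $\sigma$ completes the stage, it must therefore contain every term of $\tau$. Induction on $k$ shows that all runs make the same proposals. By (i), the outcome $\mu$ is a matching and the set of proposals is $A(\mu,P)$. Thus $\mu$ is stable.

(iii) Stages $1,\ldots,k$ of a run at $P$ begin a run at $P'$. Under the hypothesis of the first claim, stage $k$ needs no further proposal. The second claim follows from (i). For the third, each further proposal in stage $k$ leaves the higher tiers unchanged and does not reduce the number of contracts the firm holds.

(iv) By (iii), $\DA$ also satisfies (T). By (T), worker $w$'s part of the available set at $P$ is determined by the outcome at $P-w$. Induction on $|P|$ gives $A(\varphi(P),P)=A(\DA(P),P)$. Two stable matchings with the same available set are equal.
\end{proof}

Any simple set, sorted by tiers, is an offer sequence. Observable USC therefore implies the following fact.
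\begin{description}
\item[(S)] A firm's choice of tier-$k$ contracts from a simple set does not depend on the contracts of lower tiers in that set.
\end{description}

\subsection{Proof of Theorem \ref{thm_main}: necessity}

Let $\mathcal D$ be solvable. Define a directed graph on $\Theta$, with loops and parallel arcs allowed, as follows. Take a firm $f\in\mathcal D$, a simple set $Z+x\subseteq X_f$ with $x\notin Z$, and a contract $z\in Z$. Draw a \textbf{substitute arc} from the type of $w(x)$ to the type of $w(z)$ if $z\in Ch_f(Z)\setminus Ch_f(Z+x)$. Draw a \textbf{complement arc} if $z\in Ch_f(Z+x)\setminus Ch_f(Z)$. In both cases we call $(f,Z,x,z)$ a witness of the arc.

Let the tiers be the strongly connected components of this graph, ordered so that no arc leads from a lower tier to a higher one.

\begin{lemma}\label{lma_ring}
No complement arc has both ends in the same tier.
\end{lemma}

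\begin{proof}
Otherwise some closed walk contains a complement arc. Traversing it twice gives a closed walk $e_1,\ldots,e_r$ with $r\geq2$ and a positive even number of complement arcs. Read indices modulo $r$. Take distinct workers $a_1,\ldots,a_r$, where $a_i$ has the type at the tail of $e_i$. For each $i$ take a witness $(f_i,Z_i,x_i,z_{i+1})$ of $e_i$. By passing to copies, we may assume that the firms are distinct, that $w(x_i)=a_i$ and $w(z_{i+1})=a_{i+1}$, and that the other workers of $f_i$ appear at no other firm.

In the profile $P$, worker $a_i$ lists $(z_i,x_i)$. Each other worker named in $Z_i$ lists only her contract in $Z_i$. All remaining lists are empty.

Consider a stable matching at $P$ or at some $P-a_j$. The set available to $f_i$ is $Z_i$ or $Z_i+x_i$. Put $p_i=1$ if $x_i$ is available and $q_i=1$ if $z_i$ is not in the matching, and let these numbers be $0$ otherwise. Stability gives
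\[
q_{i+1}=\begin{cases}p_i&\text{if $e_i$ is a substitute arc,}\\ 1-p_i&\text{if $e_i$ is a complement arc.}\end{cases}
\]
Also $p_i=q_i$ whenever $a_i$ lists both of her contracts.

Let $\varphi$ be a stable mechanism. Since there is a complement arc, $q_j=1$ for some $j$ at $\varphi(P)$. At $\varphi(P-a_j)$ we have $p_j=0$. Following the walk once around, through an even number of complement arcs, gives $q_j=0$. So $a_j$ obtains her first choice by shortening her list. This contradicts solvability.
\end{proof}

\noindent\textbf{Condition (a).} We prove by induction on $n$ that each $f\in\mathcal D$ satisfies $n$-USC. The case $n=0$ is empty. Let $x_1,\ldots,x_n$ be an offer sequence with last step $(Y,x)$. Let $P$ be the profile in which each worker lists her contracts from this sequence, in their order of appearance. Let $\varphi$ be a stable and strategy-proof mechanism for the market whose only firm is $f$.

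Take a worker $w$ with a nonempty list, and let $x_i$ be her last contract. The sequence $x_1,\ldots,x_{i-1}$ begins a run at $P-w$. After it, $w$ has exhausted her shortened list and has no held contract. By the induction hypothesis and Lemma \ref{lma_DA}, she is unmatched in $\DA^f(P-w)=\varphi(P-w)$. By (T), $\varphi(P)$ therefore gives every worker her last contract or nothing. Hence the available set is $Y+x$, and $\varphi(P)=Ch_f(Y+x)$.

Let $Z$ be the set of last contracts of the workers other than $w(x)$. Then $Z+x$ is simple, and we have just shown that $Ch_f(Y+x)\subseteq Z+x$. We also have $Ch_f(Y)\subseteq Z$, by Lemma \ref{lma_DA}(i) at $P-w(x)$ and because $w(x)$ has no contract in $Ch_f(Y)$. IRC now gives
\[
Ch_f(Y)=Ch_f(Z)\qquad\text{and}\qquad Ch_f(Y+x)=Ch_f(Z+x).
\]
Suppose these two choices differ on a contract $z\neq x$. Then $(f,Z,x,z)$ witnesses an arc, so the tier of $z$ is not higher than that of $x$. It is not lower either, since $z$ precedes $x$ in the offer sequence. Thus $z$ belongs to the tier of $x$, and the arc is a substitute arc by Lemma \ref{lma_ring}. This proves $n$-USC.

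By Lemma \ref{lma_DA}(iv), $\DA$ is now the only candidate mechanism. Since $\mathcal D$ is solvable, $\DA$ is strategy-proof in every market from $\mathcal D$.

\medskip
\noindent\textbf{Condition (b).} Apply the last statement to markets with one firm.

\medskip
\noindent\textbf{Condition (c).} Suppose $g\in\mathcal D$ is not size monotone in tier $k$, and $f\in\mathcal D$ has an interrupter in tier $k$, with $u,v,P,P'$ as in Definition \ref{def_int}. We construct a market in which $u$ can manipulate $\DA$.

Let $(Y,x)$ be a step at which $g$ violates size monotonicity in tier $k$. By IRC, $x\in Ch_g(Y+x)$. Put $Z=Ch_g(Y)$. Then $Z+x$ is simple, and (a) and IRC give $Ch_g(Z)=Z$ and $Ch_g(Z+x)=Ch_g(Y+x)$. So $x$ displaces two distinct contracts $z,z'\in Z$, and both belong to tier $k$ by (a). Call a copy of $g$ a \textbf{fork}, with input $x$ and outputs $z,z'$. Likewise, if $(h,Z,x,z)$ witnesses an arc inside tier $k$, call a copy of $h$ a \textbf{link}, with input $x$ and output $z$. By (S), we may delete contracts of lower tiers from its set $Z$. By Lemma \ref{lma_ring}, every fork and link chooses its outputs from $Z$ and rejects them from $Z+x$.

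We connect an output of one such firm to an input of the same type at another by letting both contracts name the same new worker. She lists the output first and the input second. Tier $k$ is strongly connected and contains an arc, which the fork supplies. Hence any two of its types, equal or not, are joined by a walk of positive length inside the tier, and so by a chain of links.

Let $B=\{u\}\cup\{w\mid P_w\neq P'_w\}$, and note that $v\notin B$. Using $|B|-1$ forks and chains of links, build a rooted tree of firms as follows. The input $x^*$ of the root names $v$. There is one leaf for each $w\in B$, and it is a link whose output $z_w$ names $w$. All other workers in the tree are new. Each contract of a set $Z$ that is not an output names a worker who lists only that contract. New workers with none of these roles list nothing.

Add the firm $f$. Worker $v$ lists $P_v$ and then $x^*$. Each $w\in B$ lists $P_w$, then $z_w$, and then the rest of $P'_w$. Every other worker of $f$ lists $P_w$.

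In stage $k$, first let each new tier-$k$ worker make her first proposal. All outputs that name new workers are then held. Next, make the proposals to $f$ of stage $k$ of $\DA^f(P)$. Worker $v$ has no held contract, so she proposes $x^*$. The resulting rejections pass down the tree until every leaf has received its input. From then on, each $z_w$ is rejected as soon as it is proposed. By the end of the stage, the proposals to $f$ thus form stages $1,\ldots,k$ of a run of $\DA^f(P')$. Hence $u$ is unmatched.

Suppose instead that $u$ lists only $z_u$. Begin stage $k$ in the same way, and make the proposals to $f$ for the profile $P$ with $u$'s list emptied. Now $f$ holds a contract of $v$. Each $w\in B$ without a held contract proposes $z_w$. It is held, because no input has been proposed, and the stage ends. So $u$ obtains $z_u$, contradicting the strategy-proofness of $\DA$. \qed

\subsection{Proof of Theorem \ref{thm_main}: sufficiency}

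Assume (a)--(c). Stability and uniqueness follow from Lemma \ref{lma_DA}, so it remains to prove strategy-proofness.

Fix a market, a worker $w$ of tier $k$, and the lists of all other workers. Say that a list $L$ \textbf{fails} if $w$ is unmatched when she reports it. We shall find a set $D$ of her contracts, independent of $L$, such that
\begin{equation}\label{goal}
L\text{ fails}\quad\Longleftrightarrow\quad L\subseteq D .
\end{equation}
Apply (\ref{goal}) and Lemma \ref{lma_DA}(iii) to the initial segments of her report. It follows that she receives the first reported contract outside $D$, and nothing if there is none. Truthful reporting is then optimal.

The stages before $k$ do not depend on $L$, and the later stages do not affect $w$. From now on, a profile specifies lists for tier $k$ only. Let $P^L$ be the reported profile when $w$ reports $L$. Let $Q(L)\sqsubseteq P^L$ be the profile of proposals made in stage $k$. For any profile $R$, let $(L,R)$ be $R$ with $w$'s list replaced by $L$. Let $R_v|f$ be the part of $R_v$ that lies in $X_f$.

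We write $\DA^f(R)$ for the outcome with $f$ alone when each tier-$k$ worker $v$ lists $R_v|f$, each worker of a higher tier lists her proposals to $f$ from the earlier stages in the order made, and all other lists are empty. Let $E_f(R)$ be the set of tier-$k$ workers matched in $\DA^f(R)$. The \textbf{menu} $M_v(R)$ is the set of contracts $y$ naming $v$ such that, if $R_v$ is replaced by $(y)$, then $\DA^f$ gives her $y$, where $f$ is the firm of $y$.

Call $R\sqsubseteq P^L$ \textbf{closed} for $P^L$ if every worker $v$ with $R_v\neq P^L_v$ belongs to some $E_f(R)$.

\begin{lemma}\label{lma_menu}
The following statements hold.
\begin{description}
\item[(i)] $M_v(R)$ does not depend on $R_v$. If $R\sqsubseteq R'$, then $M_v(R')\subseteq M_v(R)$.
\item[(ii)] $\DA^f(R)$ gives $v$ the first contract of $R_v|f$ in $M_v(R)$, and nothing if there is none.
\item[(iii)] Lengthening the lists of workers in $E_f(R)$ does not change $\DA^f(R)$.
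\item[(iv)] Let $R$ be the profile of proposals at any moment of stage $k$. Then each firm $f$ holds $\DA^f(R)$, and a contract of $R_v$ is held if and only if it lies in $M_v(R)$.
\item[(v)] If $R$ is closed for $P^L$, then $Q(L)\sqsubseteq R$, and every worker in $\bigcup_fE_f(R)$ is matched when $w$ reports $L$.
\end{description}
\end{lemma}

\begin{proof}
Parts (i) and (iii) follow from the definitions and Lemma \ref{lma_DA}(iii).

Part (ii) follows from (b). If $v$ obtains $y$ with some list, she must also obtain it with the list $(y)$, so $y\in M_v(R)$. She cannot do worse than a listed contract of $M_v(R)$, since she could list that contract alone.

For (iv), the proposals that $f$ has received form a complete run of $\DA^f(R)$. The second claim then follows from (ii), because only a worker's latest proposal can be held.

For (v), suppose some proposal goes beyond $R$, and consider the first one. Just before it, the proposals form a profile $R'\sqsubseteq R$. The proposer $v$ has $R'_v=R_v\neq P^L_v$ and no held contract. By (iv) and (i), $R_v$ is disjoint from $M_v(R)$. So $v$ belongs to no $E_f(R)$, contradicting closedness. Finally, a worker $v$ who ends unmatched has proposed her whole list, so $Q(L)_v=R_v$. By the same argument she belongs to no $E_f(R)$.
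\end{proof}

We use parts (i) and (ii) below without further reference. In particular, when other workers lengthen their lists, a worker can leave a set $E_f$ but cannot enter it.

\subsubsection*{Case 1: every firm is size monotone in tier $k$}

We compute $w$'s options from an extreme outcome of the market without her. \cite{GHT23} use this idea for the classical DA mechanism. First observe that
\begin{equation}\label{same}
L\cap M_w(R)=\emptyset\quad\text{implies}\quad E_f(L,R)=E_f(\emptyset,R)\ \text{ for every } f .
\end{equation}
Indeed, $E_f(L,R)$ omits $w$ and so is contained in $E_f(\emptyset,R)$. It is at least as large by Lemma \ref{lma_DA}(iii).

Call $R\sqsubseteq P^\emptyset$ \textbf{consistent} if no worker belongs to $E_f(R)$ for two different firms. The empty profile is consistent. Given two consistent profiles, let each worker take the longer of her two lists. The result is consistent, since each worker faces longer lists of the others than in the profile her own list came from. So there is a greatest consistent profile $G$.

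The profile $G$ is closed for $P^\emptyset$. Otherwise a worker who belongs to no $E_f(G)$ could add her next contract. She would enter at most one of the sets $E_f$, and nobody else would enter any, contradicting the choice of $G$. Let $D$ be the set of $w$'s contracts outside $M_w(G)$.

Suppose $L$ fails, and put $Q=Q(L)$. By Lemma \ref{lma_menu}(iv), $L\cap M_w(Q)=\emptyset$ and the sets $E_f(Q)$ are disjoint. By (\ref{same}), $(\emptyset,Q)$ is consistent. Hence $(\emptyset,Q)\sqsubseteq G$, and so $L\subseteq D$.

Conversely, suppose $L\subseteq D$, and put $R=(L,G)$ and $Q=Q(L)$. By (\ref{same}), $R$ is closed for $P^L$, and the sets $E_f(R)$ are disjoint and omit $w$. Lemma \ref{lma_menu}(v) gives $Q\sqsubseteq R$ and $\bigcup_fE_f(R)\subseteq\bigcup_fE_f(Q)$. By Lemma \ref{lma_DA}(iii),
\[
\Big|\bigcup_fE_f(Q)\Big|\leq\sum_f|E_f(Q)|\leq\sum_f|E_f(R)|=\Big|\bigcup_fE_f(R)\Big| .
\]
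The two unions are therefore equal, and $L$ fails. This proves (\ref{goal}).

\subsubsection*{Case 2: no firm has an interrupter in tier $k$}

We can no longer count workers. Instead we show that, if $w$ fails, every worker she disturbs returns to her original firm, possibly under another contract.

Put $Q^0=Q(\emptyset)$. For each $L$, we use a run of stage $k$ that reaches $Q^0$ before $w$ proposes. Call the workers in $K_f=E_f(Q^0)$ the \textbf{incumbents} of $f$. All other tier-$k$ workers are \textbf{visitors} at $f$, and their contracts with $f$ are \textbf{visitor contracts}. Worker $w$ is a visitor at every firm. Any other worker who is a visitor at every firm has exhausted her list at $Q^0$ and remains unmatched.

Let $R[f]$ be the profile $R$ with the lists of all visitors at $f$ emptied. We have $E_f(Q^0[f])=K_f$, so Lemma \ref{lma_menu}(iii) gives
\begin{equation}\label{home}
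E_f(R[f])=K_f\qquad\text{whenever }Q^0\sqsubseteq R .
\end{equation}
A visitor contract $y\in X_f$ is \textbf{dead} at $R$ if $y\notin M_{w(y)}(R[f])$. This depends only on the lists $R_v|f$ with $v\in K_f$. A dead contract stays dead when lists are lengthened.

\begin{lemma}\label{lma_visit}
Fix a firm $f$.
\begin{description}
\item[(i)] Let $R\sqsubseteq R'$, $v\notin E_f(R)$, and $R_v|f=R'_v|f$. Suppose $R_u|f$ is disjoint from $M_u(R')$ for every visitor $u\neq v$ at $f$. Then $R_v|f$ is disjoint from $M_v(R[f])$.
\item[(ii)] Let $Q^0\sqsubseteq R$, and suppose $E_f(R)$ contains no visitor at $f$. Then $E_f(R)=K_f$, and every visitor contract with $f$ listed in $R$ is dead at $R$.
\end{description}
\end{lemma}

\begin{proof}
(i) Starting from $R$, empty the lists of the visitors other than $v$, one at a time. Suppose $v$ first enters $E_f$ when $u$'s list is emptied in a profile $S$. Let $S'$ be $R'$ with $u$'s list cut back to $R_u$. Then $S\sqsubseteq S'$, the two profiles agree on the contracts of $u$ and $v$ with $f$, and $u\notin E_f(S')$. So $f$ has an interrupter, a contradiction. Hence $v$ is still outside $E_f$ at the end, when her menu is $M_v(R[f])$.

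(ii) Apply (i) with $R'=R$. For a visitor $v$, it shows that her listed contracts with $f$ are dead. For an incumbent $v\notin E_f(R)$, it would contradict (\ref{home}).
\end{proof}

We now define an auxiliary process that does not involve $w$. Start from $G^0=Q^0$. An \textbf{auxiliary step} extends the current list of an incumbent $v$ by her next contract in $P^\emptyset_v$. The step is allowed if her current last contract is with her own firm, or is a visitor contract that is dead at the current profile. Take steps until none is possible, and denote the profiles by $G^0,G^1,\ldots,G^T=G$.

Every profile reachable from $Q^0$ by auxiliary steps satisfies $R\sqsubseteq G$, because the first step going beyond $G$ would also be allowed at $G$. Let $D$ be the set of $w$'s contracts that are dead at $G$.

\medskip
\noindent\emph{If $L$ fails, then $L\subseteq D$.} Put $Q=Q(L)$. We first show that every incumbent ends at her own firm. Suppose not. Consider the first moment, from $Q^0$ on, at which some incumbent $v$ of some firm $f$ has made all the proposals she will ever make to $f$ and none of them is held. Let $R$ be the profile of proposals at this moment. Then $v\notin E_f(R)$ and $R_v|f=Q_v|f$.

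Let $u$ be a visitor at $f$, and suppose $R_u|f$ contains a contract of $M_u(Q)$. By Lemma \ref{lma_menu}(iv), this contract is her final proposal and is held at the end. Since $L$ fails, $u$ must be an incumbent of some $g\neq f$, so she made this proposal after $Q^0$. Just before making it, she had made all her proposals to $g$ and none was held. This contradicts the choice of the first moment.

Hence Lemma \ref{lma_visit}(i) applies with $R'=Q$ and gives $v\notin E_f(R[f])$, contradicting (\ref{home}). So every incumbent ends at her own firm, and no visitor contract is held at $Q$. By Lemma \ref{lma_visit}(ii), all visitor contracts in $Q$ are dead at $Q$.

Next, consider any moment after $Q^0$ at which a worker $v\neq w$ is about to propose, and let $R$ be the profile of proposals. She is an incumbent of some firm. Suppose her latest proposal $y$ is a visitor contract, with firm $f$. Obtain $R'$ from $R$ by giving the incumbents of $f$ their lists in $Q$. Then $Q[f]\sqsubseteq R'$, so $R_u|f$ is disjoint from $M_u(R')$ for every visitor $u$ at $f$. Also $R'_v=R_v$ and $v\notin E_f(R)$. By Lemma \ref{lma_visit}(i), $y$ is already dead at $R$.

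Thus, ignoring $w$'s list, every proposal by another worker after $Q^0$ is an auxiliary step. It follows that $(\emptyset,Q)\sqsubseteq G$. The contracts of $L=Q_w$ are dead at $Q$ and hence at $G$.

\medskip
\noindent\emph{If $L\subseteq D$, then $L$ fails.} Obtain $R$ from $(L,G)$ by cutting each incumbent's list after her last contract with her own firm. Then $Q^0\sqsubseteq R$, and the same contracts are dead at $R$ as at $G$.

Every visitor contract listed in $R$ is dead at $R$. For the contracts of $w$, this is the assumption. For those in $Q^0$, it follows from Lemma \ref{lma_visit}(ii) at $Q^0$. Any other one is followed by a further contract in its list, so an auxiliary step passed it.

Since $R[f]\sqsubseteq R$, the set $E_f(R)$ contains no visitor, and Lemma \ref{lma_visit}(ii) gives $E_f(R)=K_f$ for every $f$. So $R$ is closed for $P^L$. Put $Q=Q(L)$. By Lemma \ref{lma_menu}(v), $Q\sqsubseteq R$ and every incumbent ends matched.

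Suppose some visitor contracts are held at $Q$. They are all dead at $G$. Let $t$ be the smallest index such that one of them is dead at $G^t$. Call this contract $y$, and let $f$ be its firm. Any $v\in K_f\setminus E_f(Q)$ ends with a visitor contract. That contract is the last one in $Q_v$, and it is not dead at any $G^s$ with $s<t$. So the auxiliary process has not passed it by time $t$, and $G^t_v$ is an initial segment of $Q_v$.

Obtain $S$ from $Q$ by giving each $v\in K_f$ the longer of $Q_v$ and $G^t_v$. This lengthens only lists of workers in $E_f(Q)$. By Lemma \ref{lma_menu}(iii), $y\in\DA^f(S)$. Since $G^t[f]\sqsubseteq S$, we get
\[
y\in M_{w(y)}(S)\subseteq M_{w(y)}(G^t[f]),
\]
contradicting that $y$ is dead at $G^t$. Hence no visitor contract is held at $Q$, and in particular $L$ fails. This proves (\ref{goal}) and completes the proof of Theorem \ref{thm_main}. \qed

\subsection{Proofs of the corollaries}

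\begin{proof}[Proof of Corollary \ref{cor_plain}]
The stated restrictions on substitutes and complements clearly imply observable USC. Conversely, assume observable USC. By (S), no worker is a substitute or a complement to a worker of a higher tier. To find the effect of a tier-$k$ worker $w$ on her own tier, we may by (S) delete the lower tiers, sort the remaining set by tiers, and put $w$ last. This is an offer sequence. So $w$ is not a complement to a worker of tier $k$, and size monotonicity in tier $k$ is equivalent to (M).

With one firm and no terms, $\DA^f$ applies $Ch_f$ to the set of workers who list $f$. Thus (b) always holds, and the absence of interrupters in tier $k$ is (I). Now apply Theorem \ref{thm_main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor_school}]
Put residents in tier 1 and non-residents in tier 2. In each tier, a ceiling school takes the applicants of highest priority up to a quota. The quota is fixed for residents. For non-residents it depends only on the number of resident applicants. This gives the USC condition, as in \cite{H21}, and it gives (M) in both tiers. The first claim follows from Corollary \ref{cor_plain} and Theorem \ref{thm_main}.

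A school with two seats and $\alpha=1/2$ rejects a lone non-resident but admits her together with a resident. So any hierarchy in Corollary \ref{cor_plain} must put residents strictly above non-residents. A school as in (i) rules this out. In case (ii), the same school in the other district requires the opposite order.
\end{proof}

\subsection{Proof of Theorem \ref{thm_max}}

Each $\mathcal D(\pi)$ is closed under copies. By Theorem \ref{thm_main}, it is solvable, and every solvable domain lies in some $\mathcal D(\pi)$. It remains to show that $\mathcal D(\pi)\subseteq\mathcal D(\pi')$ implies $\pi=\pi'$.

Take distinct workers $a$ and $b$. The firm $\{a\}\succ\{b\}\succ\emptyset$ belongs to $\mathcal D(\pi)$ exactly when the tier of $a$ is at least as high as that of $b$. The firm $\{a,b\}\succ\{a\}\succ\emptyset$ belongs to $\mathcal D(\pi)$ exactly when the tier of $a$ is strictly higher. In both cases the stated order is equivalent to observable USC, and the firm is then non-manipulable, size monotone, and free of interrupters. So $\pi'$ preserves every weak and every strict comparison of types in $\pi$, and the two hierarchies have the same tiers in the same order.

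Now take $a,b,c$ in tier $k$ and consider the firms in (\ref{ex3}). Firm $f$ belongs to $\mathcal D(\pi)$ exactly when tier $k$ is labeled I, and firm $g$ exactly when it is labeled M. So the labels also agree.

Finally, there are $N!\,S(t,N)$ hierarchies with $N$ tiers, and each has $2^N$ labelings. \qed

\end{document}
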